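# Delay or Drift? The Price of an Unknown Delay in Online Quasar-Convex Optimization with Summed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed online gradient descent observes only the sum of the gradients that arrive in each round. For weakly smooth quasar-convex losses, its non-stationary regret is $\mathcal O(d(1+V_T))$ when the step-size is tuned to the maximum delay $d$, and the path variation $V_T$ need not be known. We ask what can be achieved from the same feedback when $d$ is also unknown. The price is polynomial, and we determine its exponents. For $b\ge1$, a dimension-free bound $\mathcal O(d^a(1+V_T)^b)$ is attained by a deterministic learner if $(a-1)(b-\frac12)>1$, and by none if $(a-1)(b-\frac12)<1$. In particular, regret linear in $V_T$ costs a factor $d^3$, and the critical exponent of $d(1+V_T)$ is $(3+\sqrt{17})/4\approx1.781$. On the real line the frontier is $(a-1)b=1$, and the best exponent is the golden ratio. The lower bounds already hold for smooth convex losses.

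## 1 Introduction

In online optimization, a learner chooses a point $x_t$ in a convex set $\mathcal X\subset\mathbb R^p$, after which an adversary chooses a loss $f_t$. In a changing environment, one compares the learner with the minimizers $x_t^*$ of the individual losses. The non-stationary regret and the path variation are
$$R_T^{NS}=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad V_T=\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|.$$

Lara and Vega [8] study this regret for quasar-convex losses whose gradients arrive with delays of at most $d$ rounds. They use delayed online gradient descent (DOGD),
$$x_{t+1}=P_{\mathcal X}(x_t-\eta G_t),$$
where $G_t$ is the sum of the gradients that arrive in round $t$. For weakly smooth losses they report the rate $\mathcal O(dV_T)$, with a step-size that depends on $d$ but not on $V_T$.

An attraction of this update is that it needs nothing but the sums. However, a learner that sees only the sums can neither date the gradients nor count the missing ones, so it has no direct way to measure $d$. This raises the following question.

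> *What regret can be guaranteed from the sums alone, when neither $d$ nor $V_T$ is known?*

The difficulty is that delay and drift can look the same. A learner that is pushed back and forth may be following a moving minimizer, in which case it should keep up. It may instead be driven around a fixed minimizer by its own stale gradients, in which case it should slow down. In the second case opposite gradients can cancel in the sum, so each swing can cost order $d$ without being observed.

In this paper, we find the resulting trade-off between the exponents of $d$ and $V_T$. Knowing either parameter preserves the rate $d(1+V_T)$ up to logarithms, whereas knowing neither costs a polynomial factor. Our algorithm modifies DOGD in two ways. It damps the iterates at all dyadic scales of time and space, and it moves between large and small step-sizes according to a fixed schedule of epochs.

The paper is organized as follows. Section 2 reviews related work, and Section 3 fixes the model. Section 4 presents the algorithm and proves the upper and lower bounds. Section 5 gives examples, and Section 6 lists what remains open.

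## 2 State of the Art and Related Work

Without delay, Yang et al. [17] obtained regret $\mathcal O(1+V_T)$ for smooth convex losses whose gradients vanish at the minimizers. Pun and Shames [11] extended this bound to weakly smooth quasar-convex losses. If delayed gradients carry time stamps, the reduction of Joulani et al. [7] runs at most $d$ undelayed copies of that method. This gives $\mathcal O(d(1+V_T))$ with no knowledge of $d$ or $V_T$.

DOGD was analyzed for convex losses by Quanrud and Khashabi [13], and dynamic regret under arbitrary delays by Wan et al. [15]. The closest work to ours is [8, Theorem 4.2 and Corollary 4.3]. Its step-size is of order $d^{-3/2}$, and its proof carries a factor $1/\eta$. We therefore include a short proof that the reported order holds with a step-size of order $1/d$ (Proposition 3.4).

Recent methods for convex losses adapt to unknown delays [6, 12, 14], but they use time stamps or the number of outstanding gradients. Summed anonymous feedback has been studied for the stationary regret of multi-armed bandits [1, 10], also with unknown delays [16]. Polynomial costs of adaptation are known in other problems, such as continuum-armed bandits [4]. We know of no earlier trade-off between delay and path variation. Table 1 summarizes the comparison.

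| Work | Feedback | Needs $d$ | Regret bound |
|---|---|---|---|
| [11] | No delay | – | $\mathcal O(v)$ |
| [7] with [11] | Time stamps | No | $\mathcal O(dv)$ |
| [8], Proposition 3.4 | Sums | Yes | $\mathcal O(dv)$ |
| This work, dimension-free | Sums | No | $\mathcal O(d^av^b)$, frontier $(a-1)(b-\frac12)=1$ |
| This work, $p=1$ | Sums | No | $\mathcal O(d^av^b)$, frontier $(a-1)b=1$ |

*Table 1: Non-stationary regret for weakly smooth quasar-convex losses, with $v=1+V_T$.*

Several of our tools have precedents. Pulling an iterate toward earlier ones is the idea of Lookahead [18], which, like negative momentum, has been used to suppress rotation in games [2, 3]. Our schedule is modeled on the universal restart sequence of Luby et al. [9]. Lemma 4.4 uses the dyadic decomposition from the Rademacher–Menshov inequality.

## 3 Preliminaries

We write $[T]=\{1,\dots,T\}$, and $P_{\mathcal X}$ denotes the Euclidean projection. We work under the assumptions of [8]; see [5] for background on quasar-convexity.

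**Assumption 3.1.** There are $R,\Gamma>0$ and $\kappa\in\,]0,1]$ such that:

- **(A1)** $\mathcal X$ is nonempty, closed and convex, and $\|x\|\le R$ on $\mathcal X$.
- **(A2)** Each $f_t$ is continuously differentiable and $\kappa$-quasar-convex with respect to some $x_t^*\in\operatorname{argmin}_{\mathcal X}f_t$:
$$\kappa\big(f_t(x)-f_t(x_t^*)\big)\le\langle\nabla f_t(x),x-x_t^*\rangle\quad\text{for all }x\in\mathcal X.$$
- **(A3)** Each $f_t$ is $\Gamma$-weakly smooth: $\|\nabla f_t(x)\|^2\le\Gamma\big(f_t(x)-f_t(x_t^*)\big)$ for all $x\in\mathcal X$.

An *instance* is a sequence $(f_t,x_t^*,d_t)_{t\in[T]}$ satisfying these assumptions, with integer delays $d_t\ge1$. Put $d=\max_td_t$. The gradient $g_k=\nabla f_k(x_k)$ arrives at the end of round $k'=k+d_k-1$. After round $t$, the learner observes
$$G_t=\sum_{k\in\mathcal F_t}g_k,\qquad\mathcal F_t=\{k\in[T]\mid k'=t\}.$$

**Definition 3.2.** A learner is *sum-based* if $x_t\in\mathcal X$ is a deterministic function of $G_1,\dots,G_{t-1}$. This function may depend on $\mathcal X,R,\kappa,\Gamma$ and $T$.

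A pair $(a,b)$ of nonnegative numbers is *attainable* if there is a constant $C=C(a,b)$ such that, for all $p,\mathcal X,R,\kappa,\Gamma,T$, some sum-based learner satisfies
$$R_T^{NS}\le C\,\frac{\Gamma R^2}{\kappa^2}\,d^a\Big(1+\frac{V_T}R\Big)^b\tag{3.1}$$
on every instance. The pair is *attainable on the line* if this holds for $p=1$.

For the upper bounds, we replace $\mathcal X$ by $\mathcal X/R$ and $f_t$ by $x\mapsto\frac{\kappa}{\Gamma R^2}f_t(Rx)$. Then $R=1$ and $\Gamma=\kappa$. With $\rho_t=\langle g_t,x_t-x_t^*\rangle$, assumptions (A1)–(A3) give
$$\|g_t\|^2\le\rho_t,\qquad\|g_t\|\le2,\qquad\rho_t\le4.\tag{3.2}$$
The regret in the original units is at most $\frac{\Gamma R^2}{\kappa^2}\sum_t\rho_t$, so it suffices to bound $\sum_t\rho_t$.

We will often use the following fact:
$$\text{for every }t,\text{ at most }d\text{ indices }k\text{ satisfy }k\le t\le k'.\tag{3.3}$$
In particular, $|\mathcal F_t|\le d$ and $\|G_t\|\le2d$, and the rounds with $k'>T$ contribute at most $4d$ to $\sum_t\rho_t$.

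For an interval $E\subset[T]$ of rounds, define
$$Z_E=\sum_{k:\,k'\in E}\rho_k,\qquad L_E=\sum_{t\in E}\langle G_t,x_t-x_t^*\rangle,$$
$$M_E=\sum_{k:\,k,k'\in E}\|x_k-x_{k'}\|^2,\qquad V_E=\sum_{t:\,t,t+1\in E}\|x_{t+1}^*-x_t^*\|.$$

**Lemma 3.3.** *For every learner and every interval $E$,*
$$Z_E\le2L_E+2M_E+4dV_E+16d\qquad\text{and}\qquad\sum_{t\in E}\|G_t\|^2\le dZ_E.$$

*Proof.* For $k'\in E$, let $\delta_k=\|(x_k-x_k^*)-(x_{k'}-x_{k'}^*)\|\le4$. Young's inequality gives
$$\rho_k\le\langle g_k,x_{k'}-x_{k'}^*\rangle+\tfrac12\|g_k\|^2+\tfrac12\delta_k^2.$$
By (3.2), it follows that $\rho_k\le2\langle g_k,x_{k'}-x_{k'}^*\rangle+\delta_k^2$.

By (3.3), the indices $k\notin E$ contribute at most $16d$ to $\sum\delta_k^2$. For the other indices,
$$\delta_k^2\le2\|x_k-x_{k'}\|^2+4\|x_k^*-x_{k'}^*\|,$$
and (3.3) gives $\sum\|x_k^*-x_{k'}^*\|\le dV_E$. This proves the first inequality. The second follows from $\|G_t\|^2\le d\sum_{k\in\mathcal F_t}\|g_k\|^2$ and (3.2). ∎

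**Proposition 3.4 (known delay).** *In normalized units, DOGD with $\eta=1/(6d)$ satisfies $\sum_t\rho_t\le70\,d(1+V_T)$.*

*Proof.* Take $E=[T]$. Telescoping $\|x_t-x_t^*\|^2$ and using Lemma 3.3 gives $2\eta L_E\le4+4V_T+\eta^2dZ_E$. The updates between rounds $k$ and $k'$ involve only delivered gradients $g_l$ with $|l-k|<d$. Hence $M_E\le(2d\eta)^2Z_E$ by Cauchy–Schwarz. Lemma 3.3 now yields
$$Z_E\le40\,d(1+V_T)+\tfrac7{18}Z_E.$$
Rearranging and adding $4d$ for the undelivered rounds completes the proof. ∎

## 4 Main Results

Our learner works in consecutive epochs. Each epoch has a *level* $n\ge1$, which acts as a guess of the delay, and uses the step-size $1/n$. Given a parameter $\theta>0$, epoch $j$ has level
$$n_j=2^{\nu(j)/\theta},\qquad\text{where }2^{\nu(j)}\text{ is the largest power of }2\text{ dividing }j.\tag{4.1}$$

Within an epoch, the learner keeps a *time clock* of index $i$ for each integer $i\ge0$, and a *space clock* of index $i$ for each $i\ge0$ with $2^i\le n$. A clock $c$ of index $i$ stores an anchor $z^c\in\mathcal X$ and has weight
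$$w_c=w_i=\frac1{8(i+1)(i+2)}.$$
The total weight of all clocks is at most $\frac14$.

> **Algorithm 1: Damped DOGD, one epoch of level $n$ (normalized units).**
>
> Number the rounds of the epoch $t=0,1,2,\dots$. Choose $x_0\in\mathcal X$ and set $z_0^c=x_0$ for all $c$. In round $t$:
>
> 1. Play $x_t$ and observe $G_t$.
> 2. The time clock of index $i$ *ticks* if $2^i$ divides $t$. The space clock $c$ of index $i$ *ticks* if $\|x_t-z_t^c\|>2^{-i}$. Let $\mathcal C_t$ be the set of ticking clocks, and put
> $$m_t=\sum_{c\in\mathcal C_t}w_c(x_t-z_t^c),\qquad q_t=\sum_{c\in\mathcal C_t}w_c\|x_t-z_t^c\|^2.$$
> 3. Set $x_{t+1}=P_{\mathcal X}(x_t-m_t-G_t/n)$.
> 4. Set $z_{t+1}^c=x_t$ if $c\in\mathcal C_t$, and $z_{t+1}^c=z_t^c$ otherwise.
> 5. Stop the epoch if $\sum_{s\le t}\big(q_s+\|G_s\|^2/n^2\big)\ge48$.

The time clocks with $2^i>t$ still hold $x_0$, so only $\mathcal O(\log(2n)+\log(t+2))$ vectors need to be stored. Gradients from earlier epochs enter $G_t$ like any others. The learner uses none of $d$, $V_T$ and $T$.

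**Theorem 4.1.** *Under Assumption 3.1, the following assertions hold.*

1. *If $b\ge1$ and $(a-1)(b-\frac12)>1$, then $(a,b)$ is attained by Algorithm 1 with the schedule (4.1) and a suitable $\theta$.*
2. *If $(a,b)$ is attainable, then $b\ge1$ and $(a-1)(b-\frac12)\ge1$.*
3. *A pair $(a,b)\ne(2,1)$ is attainable on the line if and only if $b\ge1$ and $(a-1)b\ge1$.*

The proof is completed in Subsection 4.5.

### 4.1 From Epochs to Regret

An epoch must have a controlled cost at every level. When its level is large enough, its end must also certify that the minimizer has moved.

**Proposition 4.2.** *Let $\beta\in[0,1[$, $D\ge d$ and $K>0$. Suppose that every epoch $E$ of level $n$, including one cut short at round $T$, satisfies:*

- **(P1)** $Z_E\le K\big(D(1+V_E)+n(1+V_E)^\beta\big)$;
- **(P2)** *if $n\ge D$ and the stopping rule is met, then $V_E\ge1$.*

*If $\beta+1/\theta\ne1$, then the schedule (4.1) gives*
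$$\sum_{t=1}^T\rho_t\le C\,D^{1+\theta}(1+V_T)^{b},\qquad b=\max\{1,\beta+1/\theta\},$$
*where $C$ depends only on $K,\beta,\theta$.*

*Proof.* Let $J_0=2^{\lceil\theta\log_2D\rceil}$. Every epoch whose index is a multiple of $J_0$ has level at least $D$. By (P2), at most $\lfloor V_T\rfloor$ of these epochs stop. Hence the number of epochs started is at most
$$J:=J_0(\lfloor V_T\rfloor+1)\le2D^\theta(1+V_T).$$
Denote these epochs by $E_j$. Since $V_T\le J$, we have $\sum_j(1+V_{E_j})\le2J$.

Put $r=1/(1-\beta)$, so that $r\ne\theta$. At most $J/2^i$ indices $j\le J$ have $\nu(j)=i$. Therefore
$$\sum_{j\le J}n_j^r\le J\sum_{2^i\le J}2^{i(r/\theta-1)}\le C\,J^{\max\{1,r/\theta\}}.$$
By Hölder's inequality,
$$\sum_jn_j(1+V_{E_j})^\beta\le\Big(\sum_{j\le J}n_j^r\Big)^{1/r}(2J)^\beta\le C\,J^b.$$
Summing (P1) and adding the undelivered rounds gives $\sum_t\rho_t\le C(DJ+J^b)$. The claim follows because $b\ge1$ and $\theta b\le1+\theta$. ∎

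### 4.2 Damped DOGD in Arbitrary Dimension

Fix an epoch $E=\{0,\dots,N\}$ of level $n$, and define
$$\Phi_t(u)=\|x_t-u\|^2+\sum_cw_c\|z_t^c-u\|^2,\qquad Q_E=\sum_{t\in E}q_t,\qquad S_E=\sum_{t\in E}\frac{\|G_t\|^2}{n^2}.$$
Here $\Phi_{N+1}$ uses the points computed in the last round of the epoch. On $\mathcal X$, the function $\Phi_t$ takes values in $[0,5]$ and is $5$-Lipschitz. Since $q_t\le1$, the stopping rule gives $Q_E\le49$.

**Lemma 4.3.** *For every $t\in E$ and $u\in\mathcal X$,*
$$\frac2n\langle G_t,x_t-u\rangle+\frac{q_t}2\le\Phi_t(u)-\Phi_{t+1}(u)+\frac2{n^2}\|G_t\|^2.$$

*Proof.* Since the projection is nonexpansive,
$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\langle m_t,x_t-u\rangle-\frac2n\langle G_t,x_t-u\rangle+2\|m_t\|^2+\frac2{n^2}\|G_t\|^2.$$
The identity $2\langle x-z,x-u\rangle=\|x-z\|^2+\|x-u\|^2-\|z-u\|^2$ and Step 4 give
$$2\langle m_t,x_t-u\rangle=q_t+\sum_cw_c\big(\|z_{t+1}^c-u\|^2-\|z_t^c-u\|^2\big).$$
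Finally, $\|m_t\|^2\le q_t/4$ by Cauchy–Schwarz. Combining these three relations proves the lemma. ∎

The time clocks control how far the learner moves while a gradient is in transit. For the rest of this subsection, set
$$\lambda=1+\lceil\log_2d\rceil,\qquad D=44\,d\lambda^3.\tag{4.2}$$

**Lemma 4.4.** *We have $M_E\le DQ_E/8$.*

*Proof.* Let $k,k'\in E$. Decompose $[k,k']$ into maximal dyadic intervals $I=[l2^i,(l+1)2^i]$. There are at most two of each length, and $i\le\lambda-2$ because $k'-k<d$. Put
$$\omega_I=w_i\|x_{(l+1)2^i}-x_{l2^i}\|^2.$$
By Cauchy–Schwarz,
$$\|x_k-x_{k'}\|^2\le\Big(2\sum_{i=0}^{\lambda-2}\frac1{w_i}\Big)\sum_I\omega_I\le\frac{16}3\lambda^3\sum_I\omega_I.$$
The number $\omega_I$ is exactly the contribution of the time clock of index $i$ to $q_{(l+1)2^i}$. By (3.3), each $I$ is used by at most $d$ indices $k$. Hence $M_E\le\frac{16}3d\lambda^3Q_E\le DQ_E/8$. ∎

The space clocks reduce the cost of drift within an epoch from order $nV_E$ to nearly $n\sqrt{V_E}$.

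**Proposition 4.5.** *With $D$ as in (4.2), Algorithm 1 satisfies (P2). Moreover, for an absolute constant $C$,*
$$Z_E\le C\Big(D(1+V_E)+n\sqrt{1+V_E}\,\log^2(2+V_E)\Big).\tag{4.3}$$
*In particular, it satisfies (P1) for every $\beta\in\,]\frac12,1[$, with $K$ depending only on $\beta$.*

*Proof.* **Property (P2).** Summing Lemma 4.3 with $u=x_t^*$ gives
$$\frac2nL_E\le5+5V_E-\frac{Q_E}2+2S_E.$$
Suppose that $n\ge D$, so that $n\ge44d$. Lemmas 3.3 and 4.4 yield
$$44S_E\le\frac{Z_E}n\le\frac2nL_E+\frac{Q_E}4+V_E+1\le6+6V_E-\frac{Q_E}4+2S_E.$$
Thus $Q_E+S_E\le24(1+V_E)$. If the stopping rule is met, the left side is at least $48$, and so $V_E\ge1$.

**Inequality (4.3).** Fix a space clock $c$ of index $i$, and put $\tilde x_t=z_{t+1}^c$. Then $\|x_t-\tilde x_t\|\le2^{-i}$. The sequence $\tilde x$ moves only when $c$ ticks, and each of its jumps is longer than $2^{-i}$. Hence
$$\sum_{t=1}^N\|\tilde x_t-\tilde x_{t-1}\|\le2^i\sum_{t=1}^N\|\tilde x_t-\tilde x_{t-1}\|^2\le\frac{2^iQ_E}{w_i}\le\frac{49\cdot2^i}{w_i}.\tag{4.4}$$

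Let $\pi:E\to E$ be nondecreasing, and put $y_t=x_{\pi(t)}$. Write $y_t=\tilde x_{\pi(t)}+\zeta_t$, where $\|\zeta_t\|\le2^{-i}$. The path $(\tilde x_{\pi(t)})$ also obeys the length bound (4.4). Summation by parts gives
$$\sum_{t<N}\langle\zeta_{t+1}-\zeta_t,x_t^*\rangle\le2^{-i}(2+V_E).$$
Consequently,
$$\begin{aligned}\sum_{t<N}\big(\|y_t-x_t^*\|^2-\|y_{t+1}-x_t^*\|^2\big)&=\|y_0\|^2-\|y_N\|^2+2\sum_{t<N}\langle y_{t+1}-y_t,x_t^*\rangle\\&\le1+\frac{98\cdot2^i}{w_i}+2^{1-i}(2+V_E)=:B_i.\end{aligned}$$

The sequence $(x_t)$ has this form, and so does the anchor sequence of every clock. Their total weight in $\Phi_t$ is at most $\frac54$, so
$$\sum_{t<N}\big(\Phi_t(x_t^*)-\Phi_{t+1}(x_t^*)\big)\le\tfrac54B_i.$$
The stopping rule gives $\sum_{t<N}\|G_t\|^2/n^2<48$, and the last round satisfies $\langle G_N,x_N-x_N^*\rangle\le4d$. Summing Lemma 4.3 over $t<N$, we obtain
$$L_E\le4d+\frac n2\Big(96+\frac54B_i\Big).$$

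Now choose the largest $i$ with $2^i\le\min\{n,\sqrt{1+V_E}\}$. Then
$$\frac{2^i}{w_i}\le C\sqrt{1+V_E}\,\log^2(2+V_E),\qquad2^{-i}\le\frac2n+\frac2{\sqrt{1+V_E}}.$$
It follows that $L_E\le C\big(d+V_E+n\sqrt{1+V_E}\log^2(2+V_E)\big)$. Since $M_E\le49D/8$, Lemma 3.3 gives (4.3). ∎

### 4.3 The One-Dimensional Case

On the line no damping is needed, and (P1) holds with $\beta=0$.

**Proposition 4.6.** *Let $p=1$. Consider the epoch that runs $x_{t+1}=P_{\mathcal X}(x_t-G_t/n)$ and stops once $\sum_{s\le t}|G_s|/n\ge6$. It satisfies (P1) and (P2) with $\beta=0$, $D=6d$ and an absolute constant $K$.*

*Proof.* The path $x_0,\dots,x_N$ has length less than $6$, so (3.3) gives $M_E\le12d$. Also $L_E\le2\sum_{t\in E}|G_t|\le12n+4d$. Property (P1) follows from Lemma 3.3.

For (P2), put
$$W=\sum_{t\in E}\frac{|G_t|}n,\qquad\xi_t=x_t-x_t^*,\qquad y_t=\xi_t-\frac{G_t}n,$$
and choose $s_t\in\{-1,1\}$ with $s_ty_t=|y_t|$. Then $s_tG_t/n\le|\xi_t|-|y_t|$. For $t<N$, we also have $|\xi_{t+1}|\le|y_t|+|x_{t+1}^*-x_t^*|$. Hence
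$$\frac1n\sum_{t\in E}s_tG_t\le2+V_E.\tag{4.5}$$

By (3.2), $g_k\xi_k\ge g_k^2$. If $s_{k'}g_k<0$, then $s_{k'}\xi_k<0\le s_{k'}y_{k'}$, and therefore $|g_k|\le|\xi_k|\le|\xi_k-y_{k'}|$. In all cases,
$$|g_k|\le s_{k'}g_k+2\min\{2,|\xi_k-y_{k'}|\}.\tag{4.6}$$
We sum (4.6) over the indices with $k'\in E$. At most $d$ of them lie outside $E$. For the others,
$$|\xi_k-y_{k'}|\le\sum_{t=k}^{k'}\frac{|G_t|}n+\sum_{t=k}^{k'-1}|x_{t+1}^*-x_t^*|.$$
Using (3.3) and (4.5), we get
$$W\le2+V_E+\frac{2d}n(2+W+V_E).$$
If $n\ge6d$, this gives $W\le4+2V_E$. Thus $W\ge6$ implies $V_E\ge1$. ∎

### 4.4 Delay Can Imitate Drift

In this subsection, $\mathcal X$ is the unit ball of $\mathbb R^p$, with $\kappa=1$ and $\Gamma=2$. We do not use the normalization of Section 3.

**Theorem 4.7.** *Let $p,H\ge1$, $J\ge2p$ and $T\ge6HJ$ be integers. For every sum-based learner, there is an instance with convex losses and $1$-Lipschitz gradients such that one of the following holds:*

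- *(a) $d=1$, $V_T\le3J$ and $R_T^{NS}\ge H\sqrt p/16$;*
- *(b) $d\le6H$, $V_T=0$ and $R_T^{NS}\ge HJ/64$.*

*Proof.* For $\gamma>0$, let $h_\gamma$ be the Huber function, equal to $y^2/2$ for $|y|\le\gamma$ and to $\gamma|y|-\gamma^2/2$ otherwise. It is convex, its derivative is $1$-Lipschitz, and $(h_\gamma')^2\le2h_\gamma$. Moreover,
$$h_\gamma'(y)=\gamma\operatorname{sign}(y)\quad\text{and}\quad h_\gamma(y)\ge\gamma|y|/2\qquad\text{for }|y|\ge\gamma.\tag{4.7}$$
Put $\varepsilon=1/(4\sqrt p)$, and let $e_1,\dots,e_p$ be the standard basis. We first feed the learner a sequence of sums and then construct an instance that produces them.

**The sums.** We proceed in stages $i=1,\dots,p$. Stage $i$ begins with an *opening* of $2H$ rounds, in which $G_t=0$. Choose $s_i\in\{-1,1\}$ such that $s_ix_{t,i}\le0$ in at least $H$ of these rounds.

The stage continues with *phases* of alternating directions $s_i,-s_i,s_i,\dots$. In a phase of direction $s$, a round is of one of two types:

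- it is a *push* if $sx_{t,i}<\frac12$, and then $G_t=-s\varepsilon e_i$;
- otherwise it is a *rest*, and then $G_t=0$.

A phase is *complete* at its $2H$-th rest. The stage ends at its $H$-th push, which interrupts the current phase. The construction ends when stage $p$ ends or when $J$ phases have been completed in total. All later sums are zero.

There are at most $J+p$ phases, each with at most $3H$ rounds. Hence the construction uses at most $2Hp+3H(J+p)\le6HJ$ rounds.

**Case (a): stage $p$ ends.** Let all delays equal $1$. During a phase of direction $s$ in stage $i$, put $x_t^*=se_i$. Outside the phases, take the value of $x_t^*$ from the next phase, or from the last phase if none follows. In a push, let $f_t(x)=h_\varepsilon(x_i-s)$. In every other round, let $f_t=0$.

In a push we have $s(x_{t,i}-s)<-\frac12$. By (4.7), the gradient is $-s\varepsilon e_i$ and the loss is at least $\varepsilon/4$. There are $pH$ pushes, so
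$$R_T^{NS}\ge\frac{pH\varepsilon}4=\frac{H\sqrt p}{16},\qquad V_T\le2(J+p)\le3J.$$

**Case (b): $J$ phases are completed.** Put $x_t^*=u:=\varepsilon\sum_is_ie_i$ for all $t$, where the sum is over the stages that were started. Then $\|u\|\le\frac14$ and $V_T=0$.

*Producing the pushes.* Consider a phase of direction $s$ in stage $i$. We assign it $H$ earlier *source rounds*. If it is the first phase of its stage, we take $H$ opening rounds with $sx_{k,i}\le0$. Otherwise, we take the first $H$ rests of the preceding phase. In both cases, $s(x_{k,i}-u_i)\le-\varepsilon$ in every source round $k$.

The phase has at most $H$ pushes. Match each push $t$ with a distinct source round $k$, and set
$$f_k(x)=h_\varepsilon(x_i-u_i),\qquad k'=t.$$
By (4.7), the delivered gradient is $-s\varepsilon e_i$, as required.

*Hiding the losses.* Within each stage, group the complete phases into disjoint consecutive pairs. This gives at least $(J-p)/2\ge J/4$ pairs. In each pair, match the last $H$ rests of the first phase with the last $H$ rests of the second. None of these rounds is a source round.

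Give both rounds of each match the loss $h_{1/4}(x_i-u_i)$, and deliver both gradients in the later round. A rest of direction $s$ satisfies $s(x_{t,i}-u_i)\ge\frac14$. The two gradients are therefore $e_i/4$ and $-e_i/4$, so they cancel. Each of the two losses is at least $\frac1{32}$.

All remaining rounds have $f_t=0$ and $d_t=1$. Each gradient is delivered no later than the end of the next phase, so $d\le6H$. Finally,
$$R_T^{NS}\ge\frac J4\cdot2H\cdot\frac1{32}=\frac{HJ}{64}.$$

In both cases, the instance produces the prescribed sums along the recorded decisions. Since the learner is deterministic, induction on $t$ shows that it makes exactly those decisions on this instance. ∎

### 4.5 Proof of Theorem 4.1 and Consequences

*Proof of Theorem 4.1.* **Sufficiency.** For assertion 1, choose $\theta$ with $1/(b-\frac12)<\theta<a-1$. Then choose $\beta\in\,]\frac12,1[$ with $\beta+1/\theta\le b$ and $\beta+1/\theta\ne1$. Since $(44d\lambda^3)^{1+\theta}=\mathcal O(d^a)$, Propositions 4.2 and 4.5 give (3.1).

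For assertion 3, apply Propositions 4.2 and 4.6. Take $\theta=1/b$ if $b>1$, and $\theta=a-1>1$ if $b=1$.

**Necessity.** Suppose that (3.1) holds. On $\mathcal X=[-1,1]$ without delay, let $f_t(x)=\frac12(x-s_t)^2$, where $s_t\in\{-1,1\}$ satisfies $s_tx_t\le0$. Then $R_T^{NS}\ge T/2$ and $V_T\le2T$. Letting $T\to\infty$ shows that $b\ge1$.

Next, apply Theorem 4.7 with
$$H=\Big\lfloor\frac{32\,C(1+3J)^b}{\sqrt p}\Big\rfloor+1.$$
Since $\Gamma R^2/\kappa^2=2$, this choice rules out alternative (a). Alternative (b) then gives $HJ/64\le2C(6H)^a$, that is,
$$J=\mathcal O(H^{a-1}).$$
For assertion 2, take $J=2p$ and let $p\to\infty$. Then $H=\Theta(J^{b-1/2})$, so $(a-1)(b-\frac12)\ge1$. For assertion 3, take $p=1$ and let $J\to\infty$. Then $H=\Theta(J^b)$, so $(a-1)b\ge1$. ∎

Setting $a=b$, and then $b=1$, gives the following result.

**Corollary 4.8.**

1. *The infimum of the exponents $a$ for which $(a,a)$ is attainable is $(3+\sqrt{17})/4$. On the line it is $(1+\sqrt5)/2$, and there it is attained.*
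2. *The infimum of the exponents $a$ for which $(a,1)$ is attainable is $3$. On the line it is $2$.*

**Remark 4.9.**

1. On the curve $(a-1)(b-\frac12)=1$ with $b\ge1$, the bound (3.1) holds up to logarithmic factors. Take $\theta=a-1$ and $r=2$ in the proof of Proposition 4.2, and use (4.3) directly. Then $\sum_{j\le J}n_j^2\le J^{2/\theta}(1+\log_2J)$, which gives $\sum_t\rho_t=\mathcal O\big(DJ+J^b\log^{5/2}(2J)\big)$. No factor depends on $T$.

2. The algorithm in [8] tests whether $\mathcal F_t$ is empty. Revealing this bit does not change the frontiers. In Theorem 4.7, insert before each round an extra round with zero loss and delay $2$. In both cases, arrivals then occur exactly in the even rounds, and the delay bounds become $2$ and $12H$.

3. The hard instances are convex, and hence $\kappa$-quasar-convex for every $\kappa$. The frontiers are therefore the same for convex and for quasar-convex weakly smooth losses.

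## 5 Examples and Applications

**Example 5.1 (known variation, unknown delay).** Suppose that an integer $v\ge1+V_T/R$ is known. Run Algorithm 1 with the levels $n_j=2^{\lceil j/v\rceil}$. By (P2), at most $v\lceil\log_2D\rceil$ epochs are started, and all of them have level at most $2D$. Summing (P1) gives
$$R_T^{NS}=\mathcal O\Big(\frac{\Gamma R^2}{\kappa^2}\,d\,v\log^4(2d)\Big).$$
Together with Proposition 3.4, this shows that the polynomial price arises only when both parameters are unknown.

**Example 5.2 (generalized linear models).** Following [8, Section 5.2], consider
$$f_t(x)=\tfrac12\big(\psi(\langle\phi_t,x\rangle)-\psi(\langle\phi_t,x_t^*\rangle)\big)^2,$$
where $\|\phi_t\|\le1$ and the link $\psi$ is continuously differentiable, with $0<\mu\le\psi'\le\Lambda$ on $[-R,R]$. By the mean value theorem, (A2) and (A3) hold with $\kappa=\min\{1,2\mu/\Lambda\}$ and $\Gamma=2\Lambda^2$.

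Suppose that a server receives only the total of its clients' gradients in each round. For every $\epsilon>0$, it can track the drifting parameter with regret $\mathcal O(d^{3+\epsilon}(1+V_T))$. With another schedule, it obtains $\mathcal O(d^{2+\epsilon}(1+V_T)^{3/2})$. The constants do not depend on $p$ or $T$, and no bound on the clients' delays is needed.

## 6 Conclusions and Future Work

From summed gradients, the rate $d(1+V_T)$ can be achieved up to logarithms when either the delay or the path variation is known. When both are unknown, deterministic learners pay a polynomial price. Its exponents lie on the curve $(a-1)(b-\frac12)=1$ for dimension-free bounds, and on $(a-1)b=1$ on the line.

Several questions remain open. We have not decided whether the logarithms on the first curve can be removed, or whether $(2,1)$ is attainable on the line. For fixed $p\ge2$, with constants allowed to depend on $p$, our results place the frontier between the two curves. We do not claim that the factor $\kappa^{-2}$ is optimal. Finally, Theorem 4.7 concerns deterministic learners, and randomization may help against an oblivious adversary.
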